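\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\let\epsilon\varepsilon

\begin{document}
\title{Uniform approximation by DC mappings and uniformly G\^ateaux smooth norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the Banach spaces $X$ on which delta-convex (DC) mappings, with continuous convex control functions, approximate all uniformly continuous mappings. Every uniformly continuous mapping from $X$ into every Banach space is a uniform limit of DC mappings if and only if $X$ has an equivalent uniformly G\^ateaux smooth norm. In particular, this holds in every separable Banach space, Asplund or not. The approximation is linear, and rescalings of one G\^ateaux differentiable convex function control all the approximants. Approximability of real-valued Lipschitz functions alone already forces such a norm, under a restriction on the density character of $X$ which holds up to $\aleph_\omega$, at the continuum, and always under the generalized continuum hypothesis. Even between Hilbert spaces, the controls cannot in general be bounded on bounded sets. As an application we obtain global optimality conditions for programs on these spaces with uniformly continuous data and a convex constraint set with nonempty interior.
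\end{abstract}

\section{Introduction}

Much of nonconvex mathematical programming rests on writing the data of a problem as differences of convex functions. This structure brings convex analysis to bear on the problem, and it even leads to characterizations of global optimality \cite{HU}. In finite dimensions little is lost by assuming it, because every continuous function on a compact convex set is a uniform limit of such differences.

For constraints with values in a Banach space, the corresponding notion is the delta-convex (DC) mapping of Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ}. All the normalized scalarizations of such a mapping become convex after adding one convex function, called a control. Correa, L\'opez and P\'erez-Aros \cite{CLP} derived optimality conditions for infinite, stochastic and semidefinite programs whose data have a common control. Their conditions remain valid outside Asplund spaces, where much of nonsmooth calculus is unavailable. This raises the question of how large the class is. On which spaces is every reasonable objective function and constraint mapping close to a DC one?

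Earlier answers concern mainly real-valued functions and controls that are bounded on bounded sets. In Hilbert spaces one has the regularization of Lasry and Lions \cite{LL}. Cepedello Boiso \cite{CB} proved that $X$ is superreflexive if and only if every Lipschitz function on $X$ is a limit, uniformly on bounded sets, of differences of convex functions that are bounded on bounded sets. Raja, Garc\'{\i}a-Lirola and Grelier \cite{Raja,GLR,GR1} related this kind of approximation to dentability. These results exclude $\ell_1$, $c_0$, $L_1[0,1]$ and $C[0,1]$. We shall also see that approximation with bounded controls fails for mappings from $\ell_2$ into $\ell_2$ (Example~\ref{ex:bounded}).

However, neither \cite{VZ} nor \cite{CLP} requires the control to be bounded on bounded sets, and for continuous controls the answer is quite different. Our main result, Theorem~\ref{thm:main}, states that
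\begin{quote}
\emph{every uniformly continuous mapping from $X$ into every Banach space is a uniform limit of DC mappings if and only if $X$ has an equivalent uniformly G\^ateaux smooth norm.}
\end{quote}
Every separable Banach space has such a norm. The approximation is uniform on the whole space and is given by linear operators. The control depends on the mapping only through its modulus of continuity, and it does not depend on the target space.

We also prove that, when $X$ has no such norm, approximation already fails for a real-valued Lipschitz function, and hence for every nonzero target. This last assertion is proved unless the density character of $X$ is \emph{exceptional} in the sense of Definition~\ref{def:exc}. No cardinal up to $\aleph_\omega$ and no cardinal of the form $2^\mu$ is exceptional, and under the generalized continuum hypothesis (GCH) there are none. We do not know whether the restriction can be removed.

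Two constructions carry the proof. The first is a partition of unity, subordinate to a cover by small sets, whose bounded linear combinations all have the same control. The second stores a large family of test functions in a single Lipschitz function, using a colouring theorem of Todor\v{c}evi\'c \cite{Tod}. The passage from these test functions to a smooth norm follows known lines \cite{CB,GR2}, and we include its proof.

Section~\ref{sec:prel} fixes the notation and the results that we quote. Section~\ref{sec:suff} constructs the partition of unity and proves the approximation theorem, Theorem~\ref{thm:approx}. The converse and two limiting examples are in Section~\ref{sec:nec}. Section~\ref{sec:appl} returns to mathematical programming.

\section{Notation and preliminary results}\label{sec:prel}

\subsection{Tools from convex analysis and renorming theory}

Unless otherwise stated, $X$ and $Y$ are real Banach spaces. We write $\B_X$ for the closed unit ball, $\dens X$ for the least cardinality of a dense subset, and $t_+:=\max\{t,0\}$. For $F:X\to Y$ and $\delta>0$ we put
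\[
\omega_F(\delta):=\sup\{\|F(x)-F(y)\|:\ \|x-y\|\le\delta\}.
\]
This number is finite when $F$ is uniformly continuous. For a convex function $f:X\to\R$ and $\eta\ge0$, the set $\partial_\eta f(x)$ consists of all $x^*\in X^*$ such that $f(y)\ge f(x)+\langle x^*,y-x\rangle-\eta$ for every $y$. We write $\partial f:=\partial_0f$, and $f^*$ is the Fenchel conjugate.

A norm is \emph{uniformly G\^ateaux smooth} if, for every $v\in X$,
\[
\sup_{\|x\|=1}\big(\|x+tv\|+\|x-tv\|-2\big)=o(t)\qquad\text{as }t\downarrow0.
\]
We call $X$ a \emph{UG space} if it has an equivalent norm of this kind. By \v{S}mulyan's criterion \cite[Section II.6]{DGZ}, a norm is uniformly G\^ateaux smooth if and only if $x_k^*-y_k^*\to0$ weak$^*$ whenever $x_k^*,y_k^*$ lie in the dual unit ball and $\|x_k^*+y_k^*\|\to2$.

A Banach space $Z$ is \emph{Hilbert generated} if some bounded linear operator from a Hilbert space into $Z$ has dense range. A compact space is \emph{uniform Eberlein} if it is homeomorphic to a weakly compact subset of a Hilbert space. This class is stable under closed subsets and countable products.

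\begin{theorem}[\cite{FGZ,BRW}]\label{thm:FGZ}
The following are equivalent: $X$ is a UG space; $X$ is isomorphic to a subspace of a Hilbert generated space; $(\B_{X^*},w^*)$ is uniform Eberlein.
\end{theorem}

Separable spaces, superreflexive spaces, $c_0(\Gamma)$, and $L_1(\mu)$ with $\mu$ $\sigma$-finite are UG spaces. The next smoothing device is standard.

\begin{lemma}\label{lem:smooth}
Let $v$ be a Lipschitz convex function on a UG space. Then there is a continuous, G\^ateaux differentiable convex function $g$ with $v\le g\le v+1$.
\end{lemma}
\begin{proof}
Let $v$ be $L$-Lipschitz for a uniformly G\^ateaux smooth norm $|\cdot|$. Take $M>L^2/4$ and put $g(x):=1+\inf_y\{v(y)+M|x-y|^2\}$. Then $g$ is convex and $v\le g\le v+1$, so $g$ is continuous. Only points with $|x-y|\le L/M$ matter in the infimum. Hence, for every direction $u$,
\[
0\le g(x+tu)+g(x-tu)-2g(x)\le M\sup_{|w|\le L/M}\big(|w+tu|^2+|w-tu|^2-2|w|^2\big).
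\]
Fix $r>0$. The bracket is at most $4rt|u|+2t^2|u|^2$ for $|w|\le r$, and it is $o(t)$ uniformly for $r\le|w|\le L/M$. Thus the right-hand side is $o(t)$, and $g$ is G\^ateaux differentiable.\qed
\end{proof}

\subsection{DC mappings and basic properties}

\begin{definition}[\cite{VZ}]
Let $U\subset X$ be open and convex. A continuous mapping $G:U\to Y$ is \emph{DC} if there is a continuous convex function $h:U\to\R$, called a \emph{control} of $G$, such that $\langle\lambda^*,G\rangle+h$ is convex for every $\lambda^*\in\B_{Y^*}$.
\end{definition}

When $U=X$, such a mapping belongs to the class $\Gamma_h(X,Y,\B_{Y^*})$ of \cite{CLP}. Real-valued DC functions are exactly the differences of continuous convex functions. If $h$ controls $G$, then
\begin{equation}\label{eq:mid}
\Big\|\frac{G(x)+G(y)}2-G\Big(\frac{x+y}2\Big)\Big\|\le\frac{h(x)+h(y)}2-h\Big(\frac{x+y}2\Big)\qquad(x,y\in U).
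\end{equation}
Adding a continuous convex function to a control gives another control. If $U$ is symmetric, we may therefore replace $h$ by $h(x)+h(-x)-2h(0)$. The resulting control is even, nonnegative and zero at the origin, and we call it \emph{normalized}.

\subsection{A combinatorial lemma}

This subsection is used only for the real-valued converse. We write $\mu^+$ for the successor of a cardinal $\mu$.

\begin{theorem}[\cite{Tod}]\label{thm:Tod}
Let $\nu$ be the successor of an infinite regular cardinal. The two-element subsets of $\nu$ can be coloured with $\nu$ colours so that every subset of $\nu$ of cardinality $\nu$ contains pairs of all colours.
\end{theorem}

\begin{definition}\label{def:exc}
A cardinal $\kappa$ is \emph{exceptional} if it is the successor of a singular cardinal of countable cofinality and, in addition, $\kappa^{\aleph_0}>\kappa$.
\end{definition}

Corson and Shelah \cite{CS} use colourings of this kind against countable covers of groups, and they meet a similar exception.

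\begin{lemma}\label{lem:colour}
Let $\kappa$ be a nonexceptional cardinal of uncountable cofinality. There are a set $E$ with $|E|\le\kappa$ and a map $c:E\times E\to\kappa$ such that, whenever $E=\bigcup_{m\ge1}E_m$, we have $c(E_m\times E_m)=\kappa$ for some $m$.
\end{lemma}
\begin{proof}
We first find a family $\mathcal S$ of at most $\kappa$ nonempty subsets of $\kappa$ with two properties. Every countable subset of $\kappa$ lies in a member of $\mathcal S$, and for each $S\in\mathcal S$ there is a successor $\nu_S$ of an infinite regular cardinal with $|S|\le\nu_S\le\kappa$. One of the following cases applies.
\begin{enumerate}[label=\roman*)]
\item If $\kappa$ is the successor of a regular cardinal, take $\mathcal S=\{\kappa\}$.
\item If $\kappa^{\aleph_0}=\kappa$, take all nonempty countable subsets, with $\nu_S=\aleph_1$.
\item If $\kappa$ is a limit cardinal, take the infinite proper initial segments, with $\nu_S=|S|^{++}$.
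\item If $\kappa=\mu^+$ with $\mu$ singular of uncountable cofinality, take the family given by iii) for $\mu$ and transport it by a bijection to each ordinal in $[\mu,\kappa)$.
\end{enumerate}
Let $E$ be the disjoint union of the sets $\nu_S$. On pairs of distinct points of $\nu_S$, let $c$ be the colouring of Theorem~\ref{thm:Tod} followed by a surjection onto $S$. Elsewhere put $c=0$.

Suppose that each $E_m\times E_m$ misses a colour $\xi_m$, and choose $S\in\mathcal S$ containing all the $\xi_m$. Since $\nu_S$ is regular and uncountable, some $E_m$ meets it in a set of cardinality $\nu_S$. Then $\xi_m\in S\subset c(E_m\times E_m)$, a contradiction.\qed
\end{proof}

\section{DC approximation in UG spaces}\label{sec:suff}

\subsection{Partitions of unity with a common control}

We begin by writing a convex function as a maximum of pieces, each of which is nearly maximal only on a small set.

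\begin{proposition}\label{prop:pieces}
Let $X$ be a UG space. There are a continuous convex function $V:X\to[0,\infty)$ and Lipschitz convex functions $v_i:X\to\R$, $i\in I$, such that:
\begin{enumerate}[label=\alph*)]
\item $V(x)=\max_{i\in I}v_i(x)$ for every $x$;
\item each open set $U_i:=\{v_i>V-1\}$ is nonempty and has diameter at most $1$;
\item for every integer $m\ge1$ there is $k_m<\infty$ such that each point of $\{V\le m\}$ belongs to at most $k_m$ of the sets $U_i$.
\end{enumerate}
\end{proposition}

\begin{remark}[before the proof]
A simple model is $V(x)=\sum_j(|x_j|-1)_+^2$ on $c_0$. It is continuous and bends by a definite amount on every long segment, but it is unbounded on large balls. Three classical ideas enter the construction: suprema of tangent planes over a set \cite{Asp}, gluing along an increasing sequence of convex sets \cite{Har,VZ2}, and the coordinate covers of $c_0(\Gamma)$ familiar from smooth partitions of unity \cite{Tor,HJ}.
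\end{remark}

\begin{proof}
Let $T:\ell_2(\Gamma)\to Z$ have dense range and $\|T\|\le1$. We carry out the construction on $Z$, with diameters at most $6$. This suffices: by Theorem~\ref{thm:FGZ}, for some such $Z$ there is an embedding $J:X\to Z$ with $\|Jx\|\ge6\|x\|$, and we compose with $J$ and discard the indices whose sets become empty.

Denote the norm of $\ell_2(\Gamma)$ by $|\cdot|$, and put
\[
K_n:=\Big\{u\in\ell_2(\Gamma):\sum_\gamma|u_\gamma|\le n\Big\},\qquad \rho_n:=\dist(\cdot,TK_n),\qquad r_n:=\frac n{n+1}.
\]
Let $D_n:=\{\rho_n\le r_n\}$ for $n\ge1$, and $D_n:=\emptyset$ for $n\le0$. The functions $\rho_n$ are convex and $1$-Lipschitz, and they decrease pointwise to $0$. Hence the sets $D_n$ are bounded and increasing, and their interiors cover $Z$.

For $n\ge1$ define
\[
W_n(z):=\min_{u\in K_{n+1}}\Big\{\|z-Tu\|+\frac{|u|^2}{(n+1)^2}\Big\}.
\]
Since $K_{n+1}$ is convex and weakly compact, the minimum is attained at a unique point $u_n(z)$. The function $W_n$ is nonnegative, convex and $1$-Lipschitz. As $|u|\le n+1$ on $K_{n+1}$,
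\begin{equation}\label{eq:close}
\|z-Tu_n(z)\|\le\rho_{n+1}(z)+1\le2\qquad(z\in D_{n+1}).
\end{equation}
Testing with $(1-t)u_n(y)+tu_n(z)$, $0<t<1$, gives
\[
W_n((1-t)y+tz)\le(1-t)W_n(y)+tW_n(z)-t(1-t)\frac{|u_n(z)-u_n(y)|^2}{(n+1)^2}.
\]
Subtracting $W_n(y)$, dividing by $t$ and letting $t\downarrow0$, we obtain
\begin{equation}\label{eq:breg}
W_n(z)-W_n(y)-\langle y^*,z-y\rangle\ge\frac{|u_n(z)-u_n(y)|^2}{(n+1)^2}\qquad(y^*\in\partial W_n(y)).
\end{equation}

Now set
\[
f_n:=16(n+1)^4W_n+n+L_n(\rho_{n-1}-r_{n-1}),
\]
with $L_1=L_2=0$. For $n\ge3$, the function $W_n$ is bounded on $D_{n-2}$, and $\rho_{n-1}\le r_{n-2}<r_{n-1}$ there. We may thus choose the constants $L_n\ge0$ so that, for every $n\ge1$,
\begin{equation}\label{eq:fn}
f_n\le-1\ \text{ on }D_{n-2},\qquad f_n\ge n\ \text{ outside }D_{n-1}.
\end{equation}
The sum $V:=\sum_{n\ge1}(f_n)_+$ is locally finite, so $V$ is continuous and convex. Put $\tau_n:=1/(n+1)$.

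\smallskip\noindent\emph{Claim 1: For $y\in D_n\setminus D_{n-1}$ there is an affine function $a_y\le V$ with $a_y(y)=V(y)$, whose Lipschitz constant is bounded in terms of $n$, such that}
\begin{equation}\label{eq:near}
V(z)-a_y(z)<1\ \Longrightarrow\ z\in D_{n+1}\setminus D_{n-2}\ \text{ and }\ |u_n(z)-u_n(y)|<\tau_n/4.
\end{equation}
For $j\le n+1$ choose a continuous affine minorant $a_{y,j}$ of $(f_j)_+$ which is exact at $y$. Since $f_n(y)>0$, we may take for $a_{y,n}$ the function obtained from $f_n$ by replacing $W_n$ and $\rho_{n-1}$ with supporting affine functions at $y$. Let $a_y:=\sum_{j\le n+1}a_{y,j}$. Its Lipschitz constant is at most the sum of those of $f_1,\dots,f_{n+1}$. The remaining terms of $V$ vanish at $y$, so $a_y(y)=V(y)$. Keeping only the terms $j=n$ and $j=n+2$ of $V-a_y$, and using \eqref{eq:breg}, we get
\[
V(z)-a_y(z)\ge(-f_n(z))_++16(n+1)^2|u_n(z)-u_n(y)|^2+(f_{n+2}(z))_+ .
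\]
Together with \eqref{eq:fn}, this proves \eqref{eq:near}.

\smallskip
Assign to each $y\in D_n\setminus D_{n-1}$ an index $(n,w)$, where $w\in\tau_n\mathbb Z^\Gamma$ satisfies $\|u_n(y)-w\|_\infty\le\tau_n/2$. Let $I$ be the set of indices that occur. For $i\in I$, let $v_i$ be the supremum of the $a_y$ over all points $y$ with index $i$. These functions are convex and Lipschitz, and a) holds. By Claim~1,
\begin{equation}\label{eq:U}
z\in U_{(n,w)}\ \Longrightarrow\ z\in D_{n+1}\setminus D_{n-2}\ \text{ and }\ \|u_n(z)-w\|_\infty<3\tau_n/4.
\end{equation}

\noindent\emph{Claim 2: Each $U_i$ has diameter at most $6$.}
Let $z,z'\in U_{(n,w)}$ and $u:=u_n(z)-u_n(z')$. Then
\[
|u|^2\le\|u\|_\infty\|u\|_1\le\tfrac32\tau_n\cdot2(n+1)=3.
\]
By \eqref{eq:close}, $\|z-z'\|\le4+\sqrt3<6$.

\smallskip\noindent\emph{Claim 3: Property} c) \emph{holds.}
If $V(z)\le m$, then $f_{m+1}(z)<m+1$, and so $z\in D_m$. By \eqref{eq:U}, $z\in U_{(n,w)}$ is possible only for $n\le m+1$. Fix such an $n$. Condition \eqref{eq:U} forces $w_\gamma=0$ whenever $|u_n(z)_\gamma|\le\tau_n/4$. There are at most $4(n+1)^2$ other coordinates, and each allows at most two values of $w_\gamma$. We can therefore take $k_m=(m+1)2^{4(m+2)^2}$.\qed
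\end{proof}

In infinite dimensions, DC functions are not stable under composition \cite{VZ2}, so the usual normalization by division calls for care. We normalize by subtracting a convex threshold instead.

\begin{theorem}\label{thm:partition}
Let $X$ be a UG space. There are a cover $(U_i)_{i\in I}$ of $X$ by nonempty open sets of diameter at most $1$, functions $p_i:X\to[0,1]$ with $\sum_ip_i=1$, and a convex function $h:X\to\R$ with the following properties. The functions $h$ and $p_i$ are continuous and G\^ateaux differentiable. For each $x_0\in X$ the set $I(x_0):=\{i:x_0\in U_i\}$ is finite, and on some convex neighbourhood of $x_0$:
\begin{enumerate}[label=\alph*)]
\item $p_i=0$ for all $i\notin I(x_0)$;
\item $h+\sum_{i\in I(x_0)}c_ip_i$ is convex for all $c_i\in[-1,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $V$, $v_i$ and $U_i$ from Proposition~\ref{prop:pieces}. Lemma~\ref{lem:smooth} gives continuous, G\^ateaux differentiable convex functions $g_i$ with $4v_i\le g_i\le4v_i+1$.

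Fix $x_0$ and put $k:=|I(x_0)|$. The convex functions $\max\{v_i,V-1\}$ lie between $V-1$ and $V$, so they are equi-Lipschitz near $x_0$. For $i\notin I(x_0)$ their value at $x_0$ is $V(x_0)-1$. Hence there is an open ball $O$ about $x_0$ on which $v_i<V-\frac12$ for all these indices. Consequently
\begin{equation}\label{eq:inactive}
g_i<4V-1\ \text{ on }O\qquad(i\notin I(x_0)).
\end{equation}

For $x\in X$ and $t\ge4V(x)-1$, consider $\sum_i(g_i(x)-t)_+^2$. By \eqref{eq:inactive}, only the indices in $I(x)$ contribute. The sum is at least $1$ at $t=4V(x)-1$, it vanishes at $t=4V(x)+1$, and it is strictly decreasing while positive. Let $\Theta(x)$ be the unique $t\ge4V(x)-1$ at which it equals $1$, and define
\[
p_i:=(g_i-\Theta)_+^2 .
\]
Then $\sum_ip_i=1$, and a) holds on $O$.

On $O$ we have $\Theta=\vartheta((g_i)_{i\in I(x_0)})$, where $\vartheta:\R^k\to\R$ is defined by $\sum_i(t_i-\vartheta(t))_+^2=1$. The function $\vartheta$ is nondecreasing in each variable, and it is $C^1$ by the implicit function theorem. It is convex because its epigraph is $\{(t,s):\sum_i(t_i-s)_+^2\le1\}$. Convexity is a local property, so $\Theta$ is convex on $X$. Moreover, $\Theta$ and the $p_i$ are continuous and G\^ateaux differentiable.

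Since $g_i-\Theta\le1$, we have
\[
p_i+2\Theta=\max_{0\le s\le1}\big\{2sg_i+2(1-s)\Theta-s^2\big\},
\]
which is convex. For $c_i\in[-1,1]$, with sums over $I(x_0)$, it follows that
\begin{equation}\label{eq:local}
\sum_ic_ip_i+4k\Theta=\sum_i(1+c_i)(p_i+2\Theta)+2\sum_i(1-c_i)\Theta-1\quad\text{is convex on }O.
\end{equation}

It remains to absorb the factor $k$. Let $N(t)$ be the largest value of $|I(x)|$ on $\{\Theta\le t\}$, with $N(t)=0$ if this set is empty. The function $N$ is nondecreasing, and it is finite because $V\le(\Theta+1)/4$. Choose $\chi:\R\to\R$ with $\chi'(t)=1+4\int_t^{t+1}N(s)\,ds$, and put $h:=\chi\circ\Theta$. As $\chi$ is $C^1$, convex and increasing, $h$ is continuous, convex and G\^ateaux differentiable. Finally, $\chi'(\Theta(x_0))>4k$, so $\chi(t)-4kt$ is convex and increasing near $\Theta(x_0)$. Thus $h-4k\Theta$ is convex near $x_0$, and \eqref{eq:local} gives b).\qed
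\end{proof}

\subsection{The approximation theorem}

Fix the objects of Theorem~\ref{thm:partition} and points $x_i\in U_i$. For $F:X\to Y$ and $\delta>0$ define
\begin{equation}\label{eq:R}
R_\delta F(x):=\sum_{i\in I}p_i(x/\delta)\,F(\delta x_i).
\end{equation}

\begin{theorem}\label{thm:approx}
Let $X$ be a UG space. For every Banach space $Y$, every uniformly continuous $F:X\to Y$ and every $\delta>0$, the mapping $R_\delta F$ is G\^ateaux differentiable and DC with control $\omega_F(\delta)\,h(\cdot/\delta)$. Moreover,
\[
\sup_{x\in X}\|R_\delta F(x)-F(x)\|\le\omega_F(\delta).
\]
\end{theorem}
\begin{proof}
After a dilation we may assume that $\delta=1$. Near any point $x_0$,
\[
R_1F=F(x_0)+\sum_{i\in I(x_0)}p_i\,\big(F(x_i)-F(x_0)\big).
\]
The sum is finite, which gives continuity and differentiability. For $i\in I(x_0)$ both $x_i$ and $x_0$ lie in $U_i$, so $\|F(x_i)-F(x_0)\|\le\omega_F(1)$. Evaluating at $x_0$ gives the error bound. By Theorem~\ref{thm:partition}\,b), for every $\lambda^*\in\B_{Y^*}$ the function $\langle\lambda^*,R_1F\rangle+\omega_F(1)h$ is convex near each point, and hence on $X$.\qed
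\end{proof}

For an $L$-Lipschitz mapping the error is at most $L\delta$, and $L\delta\,h(\cdot/\delta)$ is a control. Thus $h$ plays the part that $\|\cdot\|^2$ plays for real-valued functions on a Hilbert space. The result extends to separable locally convex spaces, with the same definition of a DC mapping.

\begin{corollary}\label{cor:lcs}
Every uniformly continuous mapping $F$ from a separable locally convex space $X$ into a Banach space is a uniform limit of DC mappings.
\end{corollary}
\begin{proof}
Given $\epsilon>0$, choose a continuous seminorm $q$ such that $\|F(x)-F(y)\|\le\epsilon$ whenever $q(x-y)\le1$. Let $\pi$ be the canonical map into the completion of $(X/\ker q,q)$, which is a separable Banach space. Apply Theorem~\ref{thm:partition} to this space, and choose $x_i\in X$ with $\pi x_i\in U_i$. The previous proof shows that $\sum_i(p_i\circ\pi)F(x_i)$ is within $\epsilon$ of $F$ and has control $\epsilon\,h\circ\pi$.\qed
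\end{proof}

\section{Characterization of the spaces with DC approximation}\label{sec:nec}

\subsection{Martingales, trees and smooth norms}

The next two lemmas use the methods of James \cite{James} and Pisier \cite{Pis}. Together they give a form of the description of UG spaces by countable decompositions, due to Grelier and Raja \cite{GR2}.

Let $D\subset\B_X$ be nonempty, symmetric and convex, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A \emph{$D$-sequence} is a finite sequence $d_k=\sigma_kv_k(\sigma_1,\dots,\sigma_{k-1})$, where each $v_k$ takes values in $D$. Let $s_n$ be the supremum of $\Ex\|d_1+\dots+d_n\|$ over all $D$-sequences. Conditioning gives $s_{n+m}\le s_n+s_m$, so we can define
\[
\theta(D):=\lim_n s_n/n=\inf_ns_n/n.
\]

\begin{lemma}\label{lem:renorm}
Suppose that, for every $\epsilon>0$, the ball $\B_X$ is a countable union of symmetric convex sets $D$ with $\theta(D)<\epsilon$. Then $X$ is a UG space.
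\end{lemma}
\begin{proof}
Fix $\epsilon$ and one such set $D$, and choose $n$ with $s_n<\epsilon n$. For $0\le j\le n$ put
\[
q_j(x):=\sup\Ex\big\|x+(d_1+\dots+d_j)/n\big\|,
\]
where the supremum is over $D$-sequences. These functions are even and convex. They satisfy $\|\cdot\|=q_0\le q_j\le\|\cdot\|+1$ and $q_n\le q_0+\epsilon$. For $v\in D$, concatenation of sequences gives $q_j(x+v/n)+q_j(x-v/n)\le2q_{j+1}(x)$. Hence $q:=\frac1n\sum_{j<n}q_j$ satisfies
\[
q(x+v/n)+q(x-v/n)\le2q(x)+2\epsilon/n.
\]
On $\B_{X^*}$ we have $-1\le q^*\le0$. Apply Fenchel's inequality at $x+v/n$ and at $x-v/n$, and take the supremum over $x$. For $x^*,y^*\in\B_{X^*}$ and $v\in D$ this yields
\begin{equation}\label{eq:gap}
q^*(x^*)+q^*(y^*)-2q^*\Big(\frac{x^*+y^*}2\Big)\ge\frac{\langle x^*-y^*,v\rangle-2\epsilon}n .
\end{equation}

List as $\psi_1,\psi_2,\dots$ the functions $q^*-q^*(0)$ obtained from all the sets of the covers for $\epsilon=1,\frac12,\frac13,\dots$. They are even, convex and weak$^*$ lower semicontinuous, and $0\le\psi_l\le\|\cdot\|$ on $\B_{X^*}$. Put
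\[
\Psi:=2\|\cdot\|+\sum_l2^{-l}\psi_l,\qquad K:=\{x^*\in\B_{X^*}:\Psi(x^*)\le1\}.
\]
The set $K$ is symmetric, convex and weak$^*$ closed, and $\frac13\B_{X^*}\subset K\subset\frac12\B_{X^*}$. It is therefore the dual unit ball of an equivalent norm $|\cdot|$. Being convex and bounded on $\B_{X^*}$, the function $\Psi$ is Lipschitz on $K$ and equals $1$ on its boundary.

Let $x_k^*,y_k^*\in K$ with $|x_k^*+y_k^*|\to2$. Then $\Psi((x_k^*+y_k^*)/2)\to1$, so the midpoint convexity gap of $\Psi$ at these pairs tends to $0$. The same is then true for each $\psi_l$. By \eqref{eq:gap}, $\limsup_k\langle x_k^*-y_k^*,v\rangle\le0$ for every $v\in\B_X$. \v{S}mulyan's criterion completes the proof.\qed
\end{proof}

A \emph{tree of height $n$} is a family of points $x_J$, indexed by the dyadic intervals $J$ of $\{1,\dots,2^n\}$, such that $x_J=(x_{J'}+x_{J''})/2$ whenever $J'$ and $J''$ are the halves of $J$. The \emph{level} of the node $x_J$ is $n-\log_2|J|$.

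\begin{lemma}\label{lem:tree}
If $\theta(D)>\epsilon>0$, then $D$ contains trees of every height whose nodes are at mutual distances greater than $\epsilon/4$.
\end{lemma}
\begin{proof}
Write $\theta=\theta(D)$, and fix $N=2^n$ and $\eta>0$. We first find $b_1,\dots,b_N\in D$ and $x_1^*,\dots,x_N^*\in\B_{X^*}$ such that
\begin{equation}\label{eq:tri}
|\langle x_j^*,b_i\rangle-\theta|\le\eta\quad(i\le j),\qquad|\langle x_j^*,b_i\rangle|\le\eta\quad(i>j).
\end{equation}
Let $m=l^2$, with $l$ a large integer. Take a $D$-sequence of length $Nm$ with $\Ex\|\sum_kd_k\|\ge\theta Nm-1$. Let $b_i\in D$ be the average of its $i$th block of $m$ terms.

Split this block into $l$ sub-blocks of length $l$. The norm of each sub-block average lies in $[0,1]$, and its conditional expectation given the preceding signs is at most $s_l/l$. The differences between these norms and their conditional expectations are orthogonal. Therefore
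\[
\Ex(\|b_i\|-\theta)_+\le s_l/l-\theta+l^{-1/2}\longrightarrow0\qquad(l\to\inf\!\!\phantom{.}\emptyset:=\infty).
\]
Choose a random $x^*\in\B_{X^*}$ that norms $\sum_ib_i$. Then $\sum_i\Ex(\langle x^*,b_i\rangle-\theta)\ge-1/m$, while $\langle x^*,b_i\rangle\le\|b_i\|$. It follows that $\Ex|\langle x^*,b_i\rangle-\theta|\to0$ for each $i$.

Put $x_j^*:=\Ex(x^*\mid\sigma_1,\dots,\sigma_{jm})$. For $i\le j$, the variable $\langle x_j^*,b_i\rangle$ is a conditional expectation of $\langle x^*,b_i\rangle$, so it tends to $\theta$ in $L_1$. For $i>j$, orthogonality gives $\Ex\langle x_j^*,b_i\rangle^2\le1/m$. Hence \eqref{eq:tri} holds for some choice of signs once $l$ is large.

Now let $x_J:=|J|^{-1}\sum_{i\in J}b_i$ and $P_J(j):=|J\cap[1,j]|/|J|$. By \eqref{eq:tri},
\[
\|x_J-x_{J'}\|\ge\theta\max_{0\le j\le N}|P_J(j)-P_{J'}(j)|-2\eta.
\]
The maximum equals $1$ if $J$ and $J'$ are disjoint. If $J'\subsetneq J$, then $P_{J'}-P_J$ increases by $1-|J'|/|J|\ge\frac12$ across $J'$, so the maximum is at least $\frac14$. It remains to take $\eta<(\theta-\epsilon)/8$.\qed
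\end{proof}

For a nonempty finite set $A\subset\B_X$ put
\[
f_A:=(1-\dist(\cdot,A))_+ .
\]
This function is $1$-Lipschitz, and $f_A(x)=0$ for $\|x\|\ge2$. The idea of testing with the distance to alternate levels of a tree comes from \cite{CB}.

\begin{lemma}\label{lem:test}
Let $Q$ be dense in $\B_X$, let $0<\delta\le\frac14$, and let $D\subset\B_X$ be nonempty, symmetric and convex. Assume that there is $M<\infty$ with the following property. For every nonempty finite $A\subset Q$, some DC function $g_A$, on an open convex set containing $\B_X$, has a control $h_A$ such that
\[
|g_A-f_A|\le\delta\quad\text{and}\quad0\le h_A\le M\qquad\text{on }D.
\]
Then $\theta(D)\le20\delta$.
\end{lemma}
\begin{proof}
Otherwise $D$ contains a tree of height $n>M/\delta$ whose nodes are more than $5\delta$ apart. Form $A$ by choosing a point of $Q$ within $\delta$ of each node of even level. Then $g_A\ge1-2\delta$ on the even levels and $g_A\le1-3\delta$ on the odd levels. By \eqref{eq:mid}, the mean of $h_A$ increases by at least $\delta$ from each level to the next. Thus $n\delta\le M$, a contradiction.\qed
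\end{proof}

\subsection{The main theorem}

We say that the pair $(X,Y)$ has \emph{DC approximation on the ball} if every Lipschitz mapping $X\to Y$ is, on the open unit ball, a uniform limit of DC mappings defined on that ball. By dilation, the same then holds on every open ball centred at the origin.

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space and $\kappa:=\dens X$. The following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $X$ has an equivalent uniformly G\^ateaux smooth norm.
\item There is a continuous, G\^ateaux differentiable convex function $h$ on $X$ with this property: for every Banach space $Y$ and every $\delta>0$, each uniformly continuous $F:X\to Y$ is within uniform distance $\omega_F(\delta)$ of a DC mapping with control $\omega_F(\delta)h(\cdot/\delta)$.
\item Every uniformly continuous mapping from $X$ into any Banach space is a uniform limit on $X$ of DC mappings.
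\item The pair $(X,\ell_\infty(\kappa))$ has DC approximation on the ball.
\end{enumerate}
If $\kappa$ is not exceptional, they are also equivalent to:
\begin{enumerate}[label=\alph*),start=5]
\item The pair $(X,Y)$ has DC approximation on the ball for some Banach space $Y\ne\{0\}$.
\end{enumerate}
\end{theorem}

\begin{remark}[before the proof]
Each $f_A$ is itself DC, so only the uniformity in $A$ of the bound $M$ carries information. Condition d) supplies one control for all the $f_A$. Under e), we place translates of the $f_A$ at points indexed by \emph{pairs}. Convexity bounds the control at such a point in terms of the two indices separately, and Lemma~\ref{lem:colour} then gives a common bound.
\end{remark}

\begin{proof}
Theorem~\ref{thm:approx} gives a) $\Rightarrow$ b). The implications b) $\Rightarrow$ c) $\Rightarrow$ d) and c) $\Rightarrow$ e) are immediate. For the converses we may assume that $\kappa$ is uncountable, since separable spaces satisfy a). Let $Q$ be a dense subset of $\B_X$ of cardinality $\kappa$, and list its nonempty finite subsets as $A_\xi$, $\xi<\kappa$. Fix $0<\delta\le\frac14$. By Lemma~\ref{lem:renorm}, it is enough to write $\B_X$ as a countable union of symmetric convex sets with $\theta\le20\delta$.

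\smallskip\noindent d) $\Rightarrow$ a). The mapping $(f_{A_\xi})_{\xi<\kappa}$ is Lipschitz from $X$ into $\ell_\infty(\kappa)$. Approximate it within $\delta$, on the open ball of radius $2$, by a DC mapping with normalized control $h$. Then $h$ controls every coordinate, and Lemma~\ref{lem:test} applies to each set $\{x\in\B_X:h(x)\le n\}$, $n\ge1$.

\smallskip\noindent e) $\Rightarrow$ a). Embedding $\R$ in $Y$ and composing the approximants with a functional, we may assume that $Y=\R$.

\smallskip\noindent\emph{Case 1: $\kappa$ has uncountable cofinality.}
Take $E$ and $c$ from Lemma~\ref{lem:colour}. The closed span of fewer than $\kappa$ vectors is a proper subspace of $X$. Riesz's lemma and transfinite induction therefore give points $e_\alpha\in\B_X$, $\alpha\in E$, at mutual distances at least $\frac12$. The points
\[
z_{\alpha\beta}:=30e_\alpha+6e_\beta,\qquad(\alpha,\beta)\in E\times E,
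\]
are at mutual distances at least $3$. Indeed, the distance is at least $15-12$ if the first indices differ, and at least $6/2$ otherwise. Consequently the $1$-Lipschitz function
\[
f:=\sup_{\alpha,\beta}f_{A_{c(\alpha,\beta)}}(\cdot-z_{\alpha\beta})
\]
satisfies $f(z_{\alpha\beta}+x)=f_{A_{c(\alpha,\beta)}}(x)$ for $x\in\B_X$.

On the open ball of radius $100$, choose a DC function $g$ with $|f-g|\le\delta$ and with normalized control $h$. Put
\[
E_m:=\{\alpha\in E:h(90e_\alpha)\le m\},\qquad D_n:=\{x\in\B_X:h(3x)\le n\}.
\]
The sets $E_m$ cover $E$, so we can fix $m$ with $c(E_m\times E_m)=\kappa$. Given $\xi<\kappa$, choose $\alpha,\beta\in E_m$ with $c(\alpha,\beta)=\xi$. The function $g(z_{\alpha\beta}+\cdot)$ is within $\delta$ of $f_{A_\xi}$ on $\B_X$, and it has control $h(z_{\alpha\beta}+\cdot)$. Since $h(18e_\beta)\le h(90e_\beta)$, for $x\in D_n$ we have
\[
0\le h(z_{\alpha\beta}+x)\le\tfrac13\big(h(90e_\alpha)+h(18e_\beta)+h(3x)\big)\le m+n.
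\]
This bound does not depend on $\xi$. Lemma~\ref{lem:test} gives $\theta(D_n)\le20\delta$ for all $n\ge1$, and these sets cover $\B_X$.

\smallskip\noindent\emph{Case 2: $\kappa$ has countable cofinality.}
Write $\kappa=\sup_j\kappa_j$, where the $\kappa_j$ are increasing successors of infinite regular cardinals. Choose increasing closed subspaces $X_j$ with $\dens X_j=\kappa_j$ and with dense union. Real-valued Lipschitz functions extend from $X_j$ to $X$, so $(X_j,\R)$ has DC approximation on the ball. By Case~1, each $X_j$ is a UG space. Restriction embeds $(\B_{X^*},w^*)$ into $\prod_j(\B_{X_j^*},w^*)$. Theorem~\ref{thm:FGZ} now shows that $X$ is a UG space.\qed
\end{proof}

\begin{corollary}\label{cor:examples}
Every real-valued Lipschitz function on $\ell_1$, $c_0$, $L_1[0,1]$ or $C[0,1]$ is a uniform limit of differences of continuous convex functions. This fails, even on the open unit ball, in $\ell_\infty$, in $L_\infty[0,1]$, in $C[0,1]^*$, and in the Asplund space $C[0,\omega_1]$.
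\end{corollary}
\begin{proof}
The first four spaces are separable. The next three have density $2^{\aleph_0}$ and contain $\ell_1(\Gamma)$ with $\Gamma$ uncountable, which has no equivalent G\^ateaux smooth norm \cite{DGZ}. The last has density $\aleph_1$, and its dual ball contains the compact space $[0,\omega_1]$, which is not Eberlein. Neither density is exceptional.\qed
\end{proof}

There are also reflexive spaces that are not UG spaces \cite{KT}, so reflexivity does not imply condition c).

\subsection{Limits of the approximation}

Averaging over signs is a familiar source of obstructions to smooth approximation (see \cite{HJ}). Here it shows that unbounded controls are needed even in Hilbert spaces.

\begin{example}\label{ex:bounded}
Let $F:\ell_2\to\ell_2$ be the $1$-Lipschitz mapping $F(x):=(|x_i|)_i$. Let $G$ be DC with a control $h$ that is bounded on $\B_{\ell_2}$, and suppose that $\|F-G\|\le\epsilon$ on $\B_{\ell_2}$. We show that $\epsilon\ge1/\pi$.

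Let $(e_i)$ be the canonical basis. For $S\subset\{1,\dots,N\}$, let $g(S)$ and $H(S)$ be the expectations of $G$ and $h$ at the random point $N^{-1/2}\sum_{i\in S}\sigma_ie_i$. Write $\nabla_ig(S):=g(S\cup\{i\})-g(S\setminus\{i\})$, and similarly for $H$. The assumption and \eqref{eq:mid} give
\[
\|g(S)-N^{-1/2}\mathbf 1_S\|\le\epsilon,\qquad\|\nabla_ig\|\le\nabla_iH.
\]
Now let $S$ contain each index independently with probability $p\in(0,1)$, and put $\mathbf 1:=e_1+\dots+e_N$. Then
\[
\frac{d}{dp}\Ex_pH=\sum_i\Ex_p\nabla_iH\ge\sum_i\Ex_p\langle\nabla_ig,e_i\rangle
=\frac{\Ex_p\langle g(S),\mathbf 1_S-p\mathbf 1\rangle}{p(1-p)}
\ge\sqrt N\Big(1-\frac{\epsilon}{\sqrt{p(1-p)}}\Big).
\]
Integration over $p$ yields $2\sup_{\B_{\ell_2}}|h|\ge\sqrt N(1-\pi\epsilon)$ for every $N$, which proves the assertion.
\end{example}

\begin{example}\label{ex:cont}
In Theorem~\ref{thm:main}\,c), uniform continuity cannot be replaced by Lipschitz continuity on bounded sets. With $F$ as above, consider $(t,x)\mapsto tF(x)$ on $\R\times\ell_2$. Suppose that a DC mapping $G$ with control $h$ is at finite uniform distance $\epsilon$ from it. Choose $r>0$ such that $h$ is bounded on the closed ball of radius $2r$. Since
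\[
h(t,x)\le\tfrac12h(2t,0)+\tfrac12h(0,2x)
\]
and $h$ has a continuous affine minorant, $h(t,\cdot)$ is bounded on $r\B_{\ell_2}$ for each $t$. Example~\ref{ex:bounded}, applied to $x\mapsto G(t,rx)/(tr)$, gives $\epsilon\ge tr/\pi$ for every $t>0$. This is impossible.
\end{example}

\section{Applications to mathematical programming problems}\label{sec:appl}

Throughout this section $X$ is a UG space, and $h$ and $R_\delta$ are as in Theorem~\ref{thm:approx}.

\subsection{Global optimality conditions}

Consider the problem
\begin{equation}\label{eq:P}
\min\ \varphi(x)\quad\text{s.t.}\quad\Phi(x)\in\C,
\end{equation}
where $\varphi:X\to\R$ and $\Phi:X\to Y$ are uniformly continuous, and $\C\subset Y$ is closed and convex with nonempty interior. After a translation and a dilation in $Y$, we may assume that $\B_Y\subset\C$. The polar set $\C^\circ:=\{\lambda^*:\sup_{y\in\C}\langle\lambda^*,y\rangle\le1\}$ is then a weak$^*$ compact subset of $\B_{Y^*}$.

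For each $\epsilon>0$ choose $\delta$ with $\omega_\varphi(\delta),\omega_\Phi(\delta)\le\epsilon$, and put
\[
\varphi_\epsilon:=R_\delta\varphi,\qquad\Phi_\epsilon:=R_\delta\Phi,\qquad h_\epsilon:=\epsilon\,h(\cdot/\delta).
\]
The new data are within $\epsilon$ of the original ones and have the common control $h_\epsilon$. The method of \cite{HU,CLP} now gives a criterion for \eqref{eq:P} with no convexity assumption on $\varphi$ or $\Phi$.

\begin{theorem}\label{thm:opt}
If $\bar x$ is a global solution of \eqref{eq:P}, then for all $\epsilon>0$, $\eta\ge0$ and $x^*\in\partial_\eta h_\epsilon(\bar x)$ there are $\alpha\in[0,1]$, $\lambda^*\in\C^\circ$ and $\eta'\ge0$ such that
\begin{equation}\label{eq:opt}
\begin{gathered}
x^*\in\partial_{\eta'}\big((1-\alpha)\varphi_\epsilon+\alpha\langle\lambda^*,\Phi_\epsilon\rangle+h_\epsilon\big)(\bar x),\\
\eta'+\alpha\big(1-\langle\lambda^*,\Phi(\bar x)\rangle\big)\le\eta+2\epsilon.
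\end{gathered}
\end{equation}
Conversely, a feasible point with this property is a global solution, provided that $\Phi^{-1}(\operatorname{int}\C)$ is dense in the feasible set.
\end{theorem}
\begin{proof}
The pairs $k=(\alpha,\alpha\lambda^*)$ form a convex weak$^*$ compact set $K$. Put
\[
\ell_k(x):=(1-\alpha)\big(\varphi(x)-\varphi(\bar x)\big)+\alpha\big(\langle\lambda^*,\Phi(x)\rangle-1\big).
\]
Let $\ell_k^\epsilon(x)$ be the same expression with $\varphi_\epsilon(x)$ and $\Phi_\epsilon(x)$ in place of $\varphi(x)$ and $\Phi(x)$. Then $|\ell_k^\epsilon-\ell_k|\le\epsilon$.

If $\bar x$ is optimal, the bipolar theorem gives $\max_{k\in K}\ell_k\ge0$ on $X$. The function
\[
L(k,x):=\ell_k^\epsilon(x)+h_\epsilon(x)-h_\epsilon(\bar x)-\langle x^*,x-\bar x\rangle
\]
is convex in $x$, and affine and continuous in $k$. It satisfies $\max_kL(k,\cdot)\ge-\epsilon-\eta$. By the minimax theorem \cite{Fan}, a single $k$ satisfies $L(k,\cdot)\ge-\epsilon-\eta$. Then \eqref{eq:opt} holds with $\eta':=L(k,\bar x)+\epsilon+\eta$.

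For the converse, let $\Phi(x)\in\operatorname{int}\C$. Take $x^*\in\partial h_\epsilon(x)$ and $\eta:=h_\epsilon(\bar x)-h_\epsilon(x)+\langle x^*,x-\bar x\rangle\ge0$, so that $x^*\in\partial_\eta h_\epsilon(\bar x)$. The inclusion in \eqref{eq:opt} gives $\ell_k^\epsilon(x)-\ell_k^\epsilon(\bar x)\ge\eta-\eta'$, and the inequality then gives $\ell_k(x)\ge-4\epsilon$. As $\epsilon$ is arbitrary, $\max_k\ell_k(x)\ge0$. Since $\max_{\lambda^*\in\C^\circ}\langle\lambda^*,\Phi(x)\rangle<1$, this means that $\varphi(x)\ge\varphi(\bar x)$. Density and continuity complete the proof.\qed
\end{proof}

\subsection{Infinite, stochastic and semidefinite programming}

The sum \eqref{eq:R} is finite at each point, and its weights do not depend on $F$. It therefore respects the structure of the three models treated in \cite{CLP}.
\begin{enumerate}[label=\roman*)]
\item If the constraint functions $\phi_t$, $t\in T$, are all $L$-Lipschitz, then the functions $R_\delta\phi_t$ have the common control $L\delta\,h(\cdot/\delta)$, whatever the set $T$. Continuity in $t$ is preserved.
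\item Suppose that the integrand $\varphi(s,\cdot)$ is $L(s)$-Lipschitz, and that $L$ and all the functions $\varphi(\cdot,x)$ are integrable. Then $R_\delta$ commutes with integration in $s$, and the integrable convex integrand $L(s)\delta\,h(\cdot/\delta)$ controls the approximation.
\item Suppose that $\Phi$ takes values in the symmetric $p\times p$ matrices and is $L$-Lipschitz for the operator norm. Then $R_\delta\Phi$ is a DC matrix-mapping in the sense of \cite{CLP}, with control $L\delta\,h(\cdot/\delta)$ independent of $p$.
\end{enumerate}

\section{Conclusions}

We have described how far the class of DC mappings with continuous controls reaches among uniformly continuous data. The main points are the following.
\begin{enumerate}[label=\arabic*)]
\item Uniform approximation is possible for all Banach targets exactly when the decision space has an equivalent uniformly G\^ateaux smooth norm (Theorem~\ref{thm:main}). The Asplund property is neither necessary nor sufficient.
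\item On such a space, one family of linear operators and one G\^ateaux differentiable convex function serve all uniformly continuous mappings (Theorem~\ref{thm:approx}).
\item For nonexceptional densities the answer is the same for every nonzero target. Whether real-valued approximation forces such a norm at exceptional densities remains open.
\item Controls that are unbounded on some bounded set are indispensable, even between Hilbert spaces (Example~\ref{ex:bounded}).
\item On UG spaces, global optimality conditions of DC type extend to uniformly continuous programs whose convex constraint set has nonempty interior. They are sufficient when the strictly feasible points are dense in the feasible set (Theorem~\ref{thm:opt}).
\end{enumerate}

\end{document}
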